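# Semi-parametric goodness-of-fit testing for INAR models with statistics of growing order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integer-valued autoregressive (INAR) model with unspecified innovation distribution can be tested by comparing two estimators of the joint probability generating function of $s+1$ consecutive observations. Existing null theory keeps the order $s$ fixed, although a fixed order cannot detect all alternatives. We let $s$ grow with the sample size $n$ and impose no additional assumptions. The weighted chi-square approximation holds uniformly over $s\le c\log n$ if $c$ is below an explicit constant $c_0$, and it fails for orders $s\ge c\log n$ with $c>c_0$. The semi-parametric INAR bootstrap is valid much further: it is consistent uniformly over all orders $s=o(n)$, and inconsistent when $s$ is proportional to $n$. As a consequence, we obtain a test of asymptotically exact level that is consistent against every stationary ergodic alternative with finite mean.

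## 1 Introduction

The INAR($p$) model of Du and Li (1991) describes a count time series by

$$X_t=\alpha_1\circ X_{t-1}+\dots+\alpha_p\circ X_{t-p}+\varepsilon_t,\qquad t\in\mathbb Z. \tag{1.1}$$

The innovations $\varepsilon_t$ are i.i.d. with distribution $G$ on $\mathbb N_0$, and $\alpha_j\circ x$ is a sum of $x$ Bernoulli($\alpha_j$) variables. All Bernoulli variables and innovations are independent. Most goodness-of-fit tests for (1.1), such as those of Meintanis and Karlis (2014) and Hudecová et al. (2015), prescribe a parametric family for $G$. Faymonville, Jentsch and Weiß (2024), henceforth FJW, instead consider

$$H_0^{\rm semi}:\ (X_t)\text{ is a stationary INAR}(p)\text{ process with some }\theta_0=(\alpha_0,G_0).$$

Their statistics $T_n^{(s)}$, $s\ge p$, combine the joint probability generating function (pgf) of $X_t,\dots,X_{t-s}$ with the estimator of Drost et al. (2009). Their main result, Theorem 2.6, is a weighted chi-square limit for $s=p$. They observe in simulations that a larger $s$ can increase the power considerably, and their Remark 2.9 explains why a fixed order misses some alternatives.

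The closest later work is Faymonville and Jentsch (2025). They prove bootstrap consistency for the estimator and apply it to the test of fixed order. They assume an exponential moment and a bound $G_0(k)\ge c_1e^{-c_2k}$ for all $k$, which excludes Poisson and finitely supported innovations. We know of no null theory for $T_n^{(s)}$ with growing $s$.

We provide this theory under the assumption of FJW. Theorem 2.4 extends their limit theorem to growing orders and locates the point $s\approx c_0\log n$ where it breaks down. Theorem 3.1 shows that the bootstrap remains valid below, at and beyond this point, for all $s=o(n)$, and that this range is sharp. For fixed $s$, it removes both additional conditions of Faymonville and Jentsch (2025).

Several ideas come from elsewhere. Ben Arous et al. (2005) study critical logarithmic scales for sums of independent random exponentials. Xu et al. (2014) and Huang et al. (2023) approximate high-dimensional quadratic statistics of independent data under Lyapunov-type conditions. Here the summands overlap, an infinite-dimensional parameter is estimated, and such conditions fail for large orders. We therefore prove bootstrap validity by coupling and anti-concentration, without identifying a limit law. We use the decoupling lemma of Costello et al. (2006), and our bound for the largest orders is a localized form of the influence bound of Kane (2014). Consistent specification tests with a growing number of lags go back at least to de Jong (1996).

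Section 2 contains the asymptotic theory and the power properties, Section 3 treats the bootstrap, and Section 4 concludes. The proofs are collected in Appendix A.

## 2 Semi-parametric goodness-of-fit tests of growing order

### 2.1 Goodness-of-fit test statistic

Put $Z_t=(X_{t-1},\dots,X_{t-p})$ and $|z|=z_1+\dots+z_p$. For $\theta=(\alpha,G)$, let $\nu_z$ be the convolution of the laws $\mathrm{Bin}(z_j,\alpha_j)$. The transition law is $P_z=\nu_z*G$, with pgf

$$g_{\theta,z}(u)=\sum_kG(k)u^k\prod_{j=1}^p\{1+\alpha_j(u-1)\}^{z_j}.$$

Let $\hat\theta=(\hat\alpha,\hat G)$ be a measurable maximizer of $\prod_{t=p+1}^nP_{Z_t}(X_t)$ over $\alpha\in[0,1]^p$ and all distributions $G$. For a fixed $a\ge0$, the statistic of FJW is

$$T_n^{(s)}=n\int_{[0,1]^{s+1}}\Big(\frac1{n-s}\sum_{t=s+1}^n\{u_0^{X_t}-g_{\hat\theta,Z_t}(u_0)\}\prod_{j=1}^su_j^{X_{t-j}}\Big)^2\prod_{j=0}^s(a+1)u_j^a\,du_j .$$

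Regard $\phi(x):u\mapsto u^x$ as an element of $L^2([0,1],(a+1)u^a\,du)$. Then

$$\kappa(x,y):=\langle\phi(x),\phi(y)\rangle=\frac{a+1}{a+1+x+y},\qquad \kappa(x):=\kappa(x,x).$$

Define

$$e_t=\phi(X_t)-g_{\theta_0,Z_t},\qquad \Phi_t=\bigotimes_{j=1}^s\phi(X_{t-j}),\qquad W_t=\|\Phi_t\|^2=\prod_{j=1}^s\kappa(X_{t-j}).$$

The $e_t$ are martingale differences with $\|e_t\|\le1$. Writing $\hat e_t$ for $e_t$ with $\hat\theta$ in place of $\theta_0$, we have

$$T_n^{(s)}=\frac{n}{(n-s)^2}\|\hat S\|^2,\qquad \hat S=\sum_{t=s+1}^n\hat e_t\otimes\Phi_t .$$

### 2.2 Asymptotic theory

We work under Assumption 1 of FJW.

**Assumption 1.** $\alpha_0\in(0,1)^p$, $\sum_j\alpha_{0,j}<1$, $0<G_0(0)<1$ and $\sum_kk^{p+4}G_0(k)<\infty$.

#### 2.2.1 Fixed order

Let $\|\theta\|=|\alpha|+\sum_k(1+k)|G(k)|$. We call a sequence $(\theta_n)$ *admissible* if $\|\theta_n-\theta_0\|\to0$ and $\sup_n\sum_kk^{p+4}G_n(k)<\infty$. For the bootstrap we need the estimator and the statistic along such sequences. With $\theta_n\equiv\theta_0$, the next two results reduce essentially to Theorem 2 of Drost et al. (2009) and, for $s=p$, to Theorem 2.6 of FJW.

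**Proposition 2.1 (The estimator).** *Let Assumption 1 hold, and let the sample of size $n$ be stationary with parameter $\theta_n$, where $(\theta_n)$ is admissible. Then $\sqrt n(\hat\theta-\theta_n)$ converges weakly, with respect to $\|\cdot\|$, to a centered Gaussian limit that does not depend on the sequence. Moreover, $\sum_kk^{p+4}\hat G(k)\le(n-p)^{-1}\sum_tX_t^{p+4}$.*

**Proposition 2.2 (Fixed order).** *In the same setting, for each fixed $s\ge p$,*

$$T_n^{(s)}\xrightarrow{d}Q_s=\sum_k\lambda_{s,k}\mathcal N_k^2,$$

*with independent standard normal $\mathcal N_k$. The weights $\lambda_{s,k}\ge0$ are summable, not all zero, and do not depend on the sequence.*

#### 2.2.2 Growing order

Let $\Sigma_s$ be the covariance operator of $e_t\otimes\Phi_t$. Let $\mu_s$ be its trace and $\tau_s$ its Hilbert–Schmidt norm. Put $W=W_t$ and $K=\langle\Phi_t,\Phi_t'\rangle$, where the prime denotes an independent copy of the process.

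**Lemma 2.3 (Growth rates).** *Under Assumption 1, the limits*

$$\psi(q)=\lim_{s\to\infty}\frac1s\log EW^q\quad(q\ge0),\qquad \chi=\lim_{s\to\infty}\frac1{2s}\log EK^2$$

*exist. We have $\mu_s\asymp e^{s\psi(1)}$ and $\tau_s\asymp e^{s\chi}$. For $q\ge1$, $\psi(q)-q\chi\ge q(\psi(1)-\chi)>0$.*

The critical constant is

$$c_0=\max_{1\le q\le2}\frac{q-1}{\psi(q)-q\chi}\in(0,\infty). \tag{2.1}$$

We write $d_K$ for the Kolmogorov distance between distributions.

**Theorem 2.4 (Range of the chi-square approximation).** *Suppose that $H_0^{\rm semi}$ and Assumption 1 hold.*

*(i) For every $c<c_0$,*
$$\max_{p\le s\le c\log n}d_K(T_n^{(s)},Q_s)\to0 .$$

*(ii) If $s\to\infty$ and $s\le c\log n$ for some $c<c_0$, then $(T_n^{(s)}-\mu_s)/(\sqrt2\,\tau_s)\xrightarrow{d}N(0,1)$.*

*(iii) For every $c>c_0$ and $\lambda<1$,*
$$\liminf_{n\to\infty}\ \min_{c\log n\le s\le\lambda n}d_K(T_n^{(s)},Q_s)\ge\tfrac12 .$$

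The threshold reflects a competition within $\|\hat S\|^2$. Below it, the fluctuations come from the off-diagonal terms. Above it, they come from the diagonal terms $\|e_t\|^2W_t$, which are driven by rare stretches of small counts.

### 2.3 Power properties

Let $H_1$ be the class of stationary ergodic count processes with finite mean for which no $\theta=(\alpha,G)$, $\alpha\in[0,1]^p$, makes $P_{Z_t}$ the conditional law of $X_t$ given the entire past.

**Theorem 2.5 (Divergence under all alternatives).** *Let $s\to\infty$ with $s\log s=o(\log n)$. Under every process in $H_1$, almost surely $T_n^{(s)}\ge n^{1-o(1)}$.*

In contrast to Theorem 2.8 of FJW, no Markov property or joint pgf condition is needed, and nothing is assumed about the behavior of $\hat\theta$ under misspecification.

## 3 Bootstrap inference

We use the semi-parametric INAR bootstrap of Jentsch and Weiß (2019).

1. Compute $\hat\theta$ and $T_n^{(s)}$.
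2. Generate a stationary INAR($p$) sample of size $n$ with parameter $\hat\theta$.
3. Re-estimate the parameter from this sample and compute the statistic $T_n^{(s)*}$.
4. Let $\hat q^{(s)}_{1-\gamma}$ be the $(1-\gamma)$-quantile of the conditional law $\mathcal L^*(T_n^{(s)*})$, where $0<\gamma<1$.

If $\sum_j\hat\alpha_j\ge1$, we set $\hat q^{(s)}_{1-\gamma}=\infty$. Under the null, this happens with probability tending to zero.

**Theorem 3.1 (Range of the bootstrap).** *Suppose that $H_0^{\rm semi}$ and Assumption 1 hold, and put $\mathcal D_{n,s}=d_K(\mathcal L^*(T_n^{(s)*}),\mathcal L(T_n^{(s)}))$.*

*(i) For every sequence $s_n=o(n)$,*
$$\max_{p\le s\le s_n}\mathcal D_{n,s}\xrightarrow{P}0\qquad\text{and}\qquad\max_{p\le s\le s_n}\big|P(T_n^{(s)}>\hat q_{1-\gamma}^{(s)})-\gamma\big|\to0 .$$

*(ii) If $s/n\to\lambda\in(0,1)$, then $\liminf_nP(\mathcal D_{n,s}>1/3)>0$.*

**Corollary 3.2 (An omnibus test).** *Let $s\to\infty$ with $s\log s=o(\log n)$, and reject when $T_n^{(s)}>\min(\hat q^{(s)}_{1-\gamma},\log n)$. The rejection probability tends to $\gamma$ under $H_0^{\rm semi}$ and Assumption 1, and to $1$ under every process in $H_1$.*

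The cap $\log n$ is asymptotically inactive under the null. It avoids any condition on the fitted model under the alternative.

## 4 Conclusion

The pgf test for INAR models has two sharp thresholds in its order. The chi-square approximation breaks down at $c_0\log n$, whereas the bootstrap breaks down only at orders proportional to $n$. A slowly growing order gives consistency against all of $H_1$. We have not determined whether the chi-square approximation holds when $s/\log n\to c_0$, although Theorem 3.1 covers this case. We make no claim about power for orders beyond those in Theorem 2.5, and the choice of $s$ in finite samples remains open.

## Appendix A Proofs

### A.1 Preliminaries

Constants $C<\infty$ and $\delta>0$ may change from line to line and do not depend on $n$ or $s$. "Whp" means with probability tending to one, and $\mathrm{conc}(U,h)=\sup_xP(x\le U\le x+h)$. Fix $k_0\ge1$ with $G_0(k_0)>0$, and put $\beta=-\log\kappa(k_0)>0$. Let $\pi$ be the law of $Z_t$. Under a parameter $\theta_n$, the variables $e_t$ are centered with $\theta_n$. The following facts hold uniformly along an admissible sequence, for large $n$.

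**Families.** Let $Y_i(j)$ count the individuals at time $i+j$ that descend from $\varepsilon_i$, with $Y_i(0)=\varepsilon_i$. The families $Y_i$ are i.i.d., and

$$X_t=\sum_{i\le t}Y_i(t-i),\qquad EY_i(j)\le Ce^{-\delta j}.$$

Cutting all families after $r$ steps therefore changes $X_1,\dots,X_n$ with probability at most $Cne^{-\delta r}$. It follows that the relative frequency of any fixed word converges in probability to its probability under $\theta_0$, and that $\pi(0)\ge\delta$. The inequality $\|\alpha\circ X\|_r\le\alpha\|X\|_r+C\|X\|_r^{1/2}$ gives $EX_t^{p+4}\le C$.

**Monotonicity.** The process is an increasing function of the independent innovations and Bernoulli variables. Hence Harris' inequality applies (Esary et al., 1967): two decreasing functions of the process are nonnegatively correlated, and an increasing and a decreasing one are nonpositively correlated. The same holds for several independent copies. Both $W$ and $K$ are decreasing.

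**Zeros.** For a large fixed $L$, $E(|Z_{t+L}|\mid Z_t)\le|Z_t|/2+C$. From the states of any fixed finite set, $0$ is reached in $L$ steps with probability bounded below. The same is true for up to four independent copies. By the drift criterion (Meyn and Tweedie, 2009, Section 15.2), the time $\tau$ of the next joint visit to $0$ satisfies $E_ze^{\delta\tau}\le C(1+|z|)$. Let $N_s$ count the joint visits among $s$ consecutive times. Chernoff's bound for sums of return times gives, for each $\rho\in(0,1)$,

$$E\rho^{N_s}\le Ce^{-\delta s}. \tag{A.1}$$

**Coupling.** Couple the families under two parameters $\theta,\theta^*$ near $\theta_0$ by a maximal coupling of the innovations and common uniforms for the thinnings. The recursion for $E|Y_i(j)-Y_i^*(j)|$ gives

$$E\sum_j|Y_i(j)-Y_i^*(j)|\le C\|\theta-\theta^*\|. \tag{A.2}$$

Call an admissible sequence *local* if $\|\theta_n-\theta_0\|=O(n^{-1/2})$. In Sections A.5 and A.6, stars refer to a local sequence, coupled in this way with $\theta_0$. If $F\ge0$ is decreasing in all $Y_j$ and $Y_j^*$, then

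$$E[F;\,Y_i\ne Y_i^*]\le Cn^{-1/2}EF. \tag{A.3}$$

Indeed, $F$ is at most its value $F^{(i)}$ with both $i$th families emptied. This value is independent of $(Y_i,Y_i^*)$, and $EF\ge P(Y_i=Y_i^*=0)\,EF^{(i)}$.

Finally, $x(1-u)\{1-\alpha(1-u)\}^{x-1}\le1/\alpha$ implies that, near $\theta_0$,

$$\sup_z\|g_{\theta,z}-g_{\theta^*,z}\|\le C\|\theta-\theta^*\|. \tag{A.4}$$

### A.2 Proof of Proposition 2.1

Here $\alpha,G,\nu_z,P_z$ refer to $\theta_n$, and hats refer to $\hat\theta$. Let $\hat\pi$ and $\mathbb P_n$ be the empirical laws of $Z_t$ and $(Z_t,X_t)$. Put

$$\mathbb M(z,y)=\sqrt n\{\mathbb P_n(z,y)-\hat\pi(z)P_z(y)\}.$$

This is a normalized martingale sum with $E\mathbb M(z,y)^2\le2\pi(z)P_z(y)$. By Cauchy–Schwarz and the moment bound, the series

$$\sum_{z,y}(1+|z|+y)\sqrt{\pi(z)P_z(y)}\qquad\text{and}\qquad\sum_z(1+|z|)^{3/2}\sqrt{\pi(z)} \tag{A.5}$$

converge uniformly in $n$. Differentiating the likelihood from $\hat G$ towards the point mass at $k$ gives

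$$\mathbb P_n\big[\hat\nu_z(y-k)/\hat P_z(y)\big]\le1,\quad\text{with equality if }\hat G(k)>0. \tag{A.6}$$

Multiplying by $k^{p+4}\hat G(k)$ and summing proves the moment claim.

*Step 1: a preliminary rate.* By concavity, $\mathbb P_n\log\{(\hat P+P)/(2P)\}\ge0$. The integrand is bounded in modulus by $\log(2/P)$. Hence (A.5) and Pinsker's inequality give

$$\sum_z\hat\pi(z)\|\hat P_z-P_z\|_1^2=O_P(n^{-1/2}).$$

The state $z=0$ yields $\|\hat G-G\|_1=O_P(n^{-1/4})$. At $k_0$ times the $j$th unit vector, $P_z(0)=G(0)(1-\alpha_j)^{k_0}$, so $|\hat\alpha-\alpha|=O_P(n^{-1/4})$. Since $\max_t|Z_t|=O_P(n^{1/5})$, whp all observed states satisfy

$$|\hat\nu_z-\nu_z|\le C|z||\hat\alpha-\alpha|\,\hat\nu_z\le\hat\nu_z. \tag{A.7}$$

*Step 2: a weighted bound.* For a large fixed $L$, put

$$\Delta=\hat G-G,\quad \bar G=\hat G+G,\quad\omega(k)=(1+k/L)^{-3/2},\quad\Lambda_z=(1+|z|/L)^{3/2},\quad D^2=\sum_k\frac{\omega\Delta^2}{\bar G}.$$

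Define the following functions of $(z,y)$:

$$A=\frac{\hat\nu_z*(\omega\Delta)}{\omega},\qquad f=\max(A/\hat P_z,-2),\qquad \rho=A-(\hat P_z-P_z),\qquad r=\frac{\hat\nu_z*|\Delta|}{\hat\nu_z*\bar G},$$

with $0/0=0$. Multiply (A.6) by $\omega(k)\Delta(k)$ and sum, noting that $\Delta(k)\le0$ if $\hat G(k)=0$. This gives $\mathbb P_n[\omega f]\ge\sum_k\omega\Delta$, that is,

$$\sum_z\hat\pi(z)\sum_y\omega\,(A-P_zf)\le n^{-1/2}\sum_{z,y}\mathbb M\,\omega f. \tag{A.8}$$

According to the branch of the maximum, $A-P_zf$ equals $\hat P_zf^2-\rho f$ or $\hat P_z+P_z+\rho$. It is therefore always at least $-|\rho f|$. At $z=0$ it is at least $\Delta^2/\bar G$.

If $\hat\nu_z(y-k)>0$, then $1\le\omega(k)/\omega(y)\le\Lambda_z$. Thus $|f|\le2\Lambda_z$. If $r\le1/2$, then $\hat P_z\ge\hat\nu_z*\bar G/4$. In either case $|f|\le4\Lambda_zr$. By (A.7),

$$|\rho|\le\{(\Lambda_z-1)r+C|z||\hat\alpha-\alpha|\}\,\hat\nu_z*\bar G,\qquad P_z\le2\,\hat\nu_z*\bar G .$$

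Cauchy–Schwarz and the monotonicity of $\omega$ give $\sum_y\omega r^2\,\hat\nu_z*\bar G\le D^2$. Inserting these bounds in (A.8) yields

$$\hat\pi(0)D^2\le4D^2\sum_z\hat\pi(z)\Lambda_z(\Lambda_z-1)+O_P(1)D|\hat\alpha-\alpha|+\frac{CD}{\sqrt n}\sum_z\Lambda_z\Big(\sum_y\frac{\omega\mathbb M^2}{P_z}\Big)^{1/2}.$$

The last sum is $O_P(1)$ by (A.5) and $\sum\omega<\infty$. For large $L$, the first term on the right is whp at most half the left side. Hence

$$D=O_P(|\hat\alpha-\alpha|+n^{-1/2}). \tag{A.9}$$

For any fixed function with $|g(k)|\le C(1+k)$, Cauchy–Schwarz and the moment bound on $\bar G$ give

$$\sum_k|g\Delta|\le D\Big(2\sum_kg^2G_0/\omega+o_P(1)\Big)^{1/2}. \tag{A.10}$$

*Step 3: the score equations.* For $v=(v_1,v_2)\in\mathbb H=\mathbb R^p\times L^2(G_0)$, let

$$\ell_{\theta,v}(z,y)=v_1^\top\partial_\alpha\log P_z(y)+\frac{\nu_z*(v_2G)(y)}{P_z(y)}-\sum_kv_2G,\qquad \ell_v=\ell_{\theta_0,v}.$$

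With expectations under $\theta_0$, define

$$Jv=\Big(E[\ell_v\,\partial_\alpha\log P],\ k\mapsto E[\ell_v\mid\varepsilon=k]+\sum v_2G_0\Big).$$

For $g=(g_1,g_2)$, write $[g]=g_1^\top(\hat\alpha-\alpha)+\sum_{k:G_0(k)>0}g_2(k)\Delta(k)$. Put $d=|\hat\alpha-\alpha|+D$.

Let $v_2$ be finitely supported within the support of $G_0$. Whp $\mathbb P_n\ell_{\hat\theta,v}=0$, and $\ell_{\hat\theta,v}$ is centered under each $\hat P_z$. Therefore

$$\sum_{z,y}\hat\pi\,(\hat P_z-P_z)\,\ell_{\hat\theta,v}=n^{-1/2}\,\mathbb M\ell_{\hat\theta,v},\qquad\text{where }\mathbb M\ell=\sum_{z,y}\mathbb M(z,y)\ell(z,y).$$

We have $|\ell_{\hat\theta,v}|\le C(1+|z|)$, and $\ell_{\hat\theta,v}\to\ell_v$ on the cells of positive probability under $\theta_0$. By (A.5), $\mathbb M\ell_{\hat\theta,v}=\mathbb M\ell_v+o_P(1)$.

On the left, write $\hat P_z-P_z=\hat\nu_z*\Delta+(\hat\nu_z-\nu_z)*G$. The second part is handled by the mean value theorem and dominated convergence. In the first part, the coefficient of $\Delta(k)$ is bounded, and it converges to $E[\ell_v\mid\varepsilon=k]$ when $G_0(k)>0$. By (A.10), the mass of $|\Delta|$ outside a large finite subset of the support of $G_0$ is an arbitrarily small multiple of $D$. As $\sum\Delta=0$, we obtain

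$$[Jv]=n^{-1/2}\mathbb M\ell_v+o_P(d+n^{-1/2}). \tag{A.11}$$

*Step 4: inversion.* The operator $J$ is bounded and self-adjoint, with $\langle Jv,v\rangle=E\ell_v^2+(\sum v_2G_0)^2$. The state $z=0$ shows that this form dominates $\delta\|v_2\|^2$. The cells of Step 1 with $y=0$ then show that it also dominates $\delta|v_1|^2$. So $J$ is invertible on $\mathbb H$.

The block of $J$ acting within $L^2(G_0)$ is a $\pi$-average of contractions whose kernels are nonnegative and vanish for $|k-l|>|z|$. Conjugation by $\omega^{1/2}$ changes it in norm by at most $E(\Lambda_Z^{1/2}-1)$. The off-diagonal blocks are given by bounded functions. So the conjugated operator tends to $J$ in norm as $L\to\infty$. For large $L$, $J$ is therefore an isomorphism of $\mathbb H_\omega=\mathbb R^p\times L^2(G_0/\omega)$.

Given a bounded $g$, choose finitely supported $v^{(j)}\to J^{-1}g$ in $\mathbb H_\omega$. By (A.10) and (A.11),

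$$\big|[g]-n^{-1/2}\mathbb M\ell_{v^{(j)}}\big|\le(\epsilon_j+o_P(1))\,d+o_P(n^{-1/2}),\qquad\epsilon_j\to0. \tag{A.12}$$

Taking for $g$ the unit vectors of $\mathbb R^p$ and using (A.9) gives $d=O_P(n^{-1/2})$. Then (A.10) gives tightness of $\sqrt n(\hat\theta-\theta_n)$. The martingale central limit theorem applies to $\mathbb M\ell_{v^{(j)}}$, and $\ell_{v^{(j)}}$ converges in $L^2$ as $j\to\infty$. So (A.12) gives Gaussian finite-dimensional limits determined by $\theta_0$. $\square$

### A.3 Proof of Proposition 2.2

For $x\in\mathbb N_0^s$, put

$$\mathbb M_s(x,y)=n^{-1/2}\sum_t1\{(X_{t-1},\dots,X_{t-s})=x\}\big(1\{X_t=y\}-P_{Z_t}(y)\big).$$

By (A.12), these variables and $\sqrt n(\hat\theta-\theta_n)$ converge jointly to a centered Gaussian limit. The function $n^{-1/2}\hat S$ is the power series with coefficients

$$\mathbb M_s(x,y)-\sqrt n\,\hat\pi_s(x)\{\hat P_z(y)-P_z(y)\}.$$

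Here $z=(x_1,\dots,x_p)$, and $\hat\pi_s(x)$ is the number of occurrences of $x$ divided by $n$. The terms outside a large finite set of $(x,y)$ are uniformly small in norm, by martingale orthogonality, (A.4) and tightness. Hence $n^{-1/2}\hat S$ converges to a centered Gaussian element $\mathbb G_s$, and $T_n^{(s)}$ converges to $Q_s=\|\mathbb G_s\|^2$.

The coefficient of $\mathbb G_s$ at $(x,0)$ is the limit of $\mathbb M_s(x,0)$ minus a linear combination of $p+1$ fixed random variables, because $P_z(0)=G(0)\prod_j(1-\alpha_j)^{z_j}$. The limits of $\mathbb M_s(x,0)$ are independent, and infinitely many are non-degenerate. So $\mathbb G_s\ne0$. $\square$

### A.4 Proof of Lemma 2.3 and further estimates

Let $f$ be a decreasing function of $d$ independent copies, with values in $(0,1]$, and put $F_s=E\prod_{j=1}^sf(\mathbf X_j)$. Harris' inequality gives $F_sF_r\le F_{s+r}$. The Markov property and monotonicity in the initial state give $F_{s+r}\le\pi(0)^{-d}F_sF_r$. Fekete's lemma yields the limits in Lemma 2.3, with

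$$\pi(0)e^{s\psi(q)}\le EW^q\le e^{s\psi(q)},\qquad EK^2\asymp e^{2s\chi}. \tag{A.13}$$

The function $\psi$ is convex and $\psi(0)=0$. By Jensen's inequality, $\mu q\le\psi(q)\le0$, where $\mu=E\log\kappa(X_0)$. Since $G_0$ is not a point mass,

$$\inf_k\|\phi(k)-g_{\theta_0,0}\|>0. \tag{A.14}$$

Restricting to $Z_t=0$ and using Harris' inequality gives $\mu_s\asymp EW$ and $\tau_s^2\asymp EK^2$. Part (iii) of the next lemma, with $q=1$, gives $\chi<\psi(1)$. Convexity then completes the proof of Lemma 2.3.

**Lemma A.1.** *The following bounds hold, (i)–(iv) uniformly along admissible sequences and (v) under $\theta_0$.*

*(i) For fixed $q_0>0$ and $q\in[q_0,2]$, $(EW^{q/2})^2\le Ce^{-\delta s}EW^q$.*

*(ii) For four independent copies, $EK_{12}K_{23}K_{34}K_{41}\le Ce^{-\delta s}(EK^2)^2$.*

*(iii) Let $W,W',K$ refer to independent copies, or to two different times of one process, and put $R=K/\sqrt{WW'}$. For $q\in[0,2]$,*
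$$E[R(WW')^q]\le Ce^{-\delta s}E(WW')^q,\qquad EK^{2q}\le Ce^{-\delta qs}E(WW')^q .$$

*(iv) For $w>0$, $E(W\wedge w)\le Cw\{P(W>w)+e^{-\delta s}\}$.*

*(v) For $h>0$ and $s\ge2$, $E\min(W/h,1)^2\ge e^{-C\sqrt s\log s}\min_{0\le q\le2}e^{s\psi(q)}h^{-q}$.*

*Proof.* Call a family *single* if it consists of $k_0$ immigrants without offspring. Let $\bar X$ be the process with all single families deleted, and call a time $i$ *free* if $\bar X_i=0$. Let $\mathcal C$ be generated by all information except whether the families at free times are empty or single.

Given $\mathcal C$, we have $X_i=k_0B_i$ at the free times. The $B_i$ are independent Bernoulli($\varpi$) variables, with $\varpi$ bounded away from $0$ and $1$. Every zero of $X$ is free, so a window of length $s$ contains at least $N_s$ free times.

For (i) and (ii), let $F=\prod_jf(\mathbf X_j)$ and $F'=\prod_jf'(\mathbf X_j)$ be decreasing, with $f/f'$ non-constant on $\{0,k_0\}^d$. Cauchy–Schwarz is strict at each jointly free time, so for some $\rho<1$, with $n_F$ the number of such times,

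$$E[\sqrt{FF'}\mid\mathcal C]\le\rho^{n_F}\big(E[F\mid\mathcal C]\,E[F'\mid\mathcal C]\big)^{1/2}.$$

Cauchy–Schwarz, Harris' inequality and (A.1) now give

$$E\sqrt{FF'}\le\big(E[\rho^{N_s}F]\,E[\rho^{N_s}F']\big)^{1/2}\le Ce^{-\delta s}(EF\,EF')^{1/2}.$$

For (i), take $F=W^q$ and $F'=1$. For (ii), take $F=K_{12}^2K_{34}^2$ and $F'=K_{23}^2K_{41}^2$. In this case $f/f'$ takes different values at $0$ and at $(k_0,k_0,0,0)$.

For (iii), $R$ is a product of $s$ factors, each at most one. A factor is at most some $\rho<1$ if exactly one of its two arguments is zero. After tilting by $(WW')^q$, the $B_i$ are still conditionally independent, with success probabilities bounded away from $0$ and $1$. Each time occurs in at most two factors. Hence at least $N_s/3$ factors involve disjoint times and contain a free time. It follows that $E[R(WW')^q]\le E[\rho_1^{N_s}(WW')^q]$ for some $\rho_1<1$. Harris' inequality and (A.1) give the first bound. The second follows from Jensen's inequality under the tilted law.

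For (iv), given $\mathcal C$, $W$ is a constant times $e^{-\beta B}$ with $B\sim\mathrm{Bin}(n_F,\varpi)$. For large $n_F$, the ratios of consecutive binomial probabilities are at most $e^{\beta/2}$, except on a lower tail of probability $Ce^{-\delta n_F}$. Thus

$$P(W>e^{-\beta}w)\le e^{\beta/2}P(W>w)+Ce^{-\delta s}.$$

Iterate this and insert it in $E(W\wedge w)\le\sum_{j\ge0}we^{-j\beta}P(W>e^{-(j+1)\beta}w)$.

For (v), we use the block argument from the proof of Cramér's theorem. Let $L=\lceil\sqrt s\rceil$, let $W^{(L)}$ be $W$ for order $L$, and put $g(x)=\log P(W^{(L)}\ge e^{-x})$ for integers $0\le x\le C_1L$. Then $g\ge-CL$, and $g(C_1L)\ge-1$ for a large integer $C_1$. Therefore $E(W^{(L)})^q\le CL\max_xe^{g(x)-qx}$ for $q\in[0,2]$.

Put $y=-\log h$. By (A.13) and the minimax theorem, there is a probability measure $\nu$ with

$$L\int g\,d\nu-2\Big(L\int x\,d\nu-y\Big)_+\ge\min_{0\le q\le2}\{s\psi(q)+qy\}-CL\log L .$$

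By Carathéodory's theorem, $\nu$ may be taken with at most three atoms. Rounding its weights gives $x_1,\dots,x_L$ such that $\sum g(x_i)$ and $\sum x_i$ are within $CL$ of $L\int g\,d\nu$ and $L\int x\,d\nu$. Harris' inequality for $L$ adjacent blocks gives $P(W\ge e^{-\sum x_i})\ge e^{\sum g(x_i)}$. This proves (v). $\square$

### A.5 Orders up to $\log^{5/4}n$

Write $T$ for $T_n^{(s)}$ under $\theta_0$, and $T^*$ for $T_n^{(s)}$ under a local sequence.

**Proposition A.2.** *Let $s\to\infty$, $s\le\log^{5/4}n$ and $s/\log n\to c\in[0,\infty]$. Then $d_K(T,T^*)\to0$ and $\sup_xP(T=x)\to0$. If $c<c_0$, then $(T-\mu_s)/(\sqrt2\tau_s)\xrightarrow{d}N(0,1)$. If $c>c_0$, every subsequence has a further one along which $\mathrm{conc}(T,\tau_s)\to0$ or $T/\mu_s\to0$ in probability.*

*Proof. Step 1: scales.* Put $\sigma=n\tau_s$ and $b=(n\log n\cdot e^{s\psi(q)})^{1/q}$, where $q$ is chosen below. By (A.13),

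$$nE(W/b)^q\le1/\log n. \tag{A.15}$$

So whp all $W_t\le b$. We choose a scale $h$ such that

$$\sqrt n\,E(W\wedge b)\le n^{-\delta}h,\qquad n^2E(K\wedge b)^2\le Ch^2,\qquad n^4E\prod_{ij\in\{12,23,34,41\}}(K_{ij}\wedge b)=o(h^4). \tag{A.16}$$

If $q$ is bounded away from zero, Lemma A.1(i) gives

$$\sqrt n\,E(W\wedge b)\le b\sqrt n\,E(W/b)^{q/2}\le Ce^{-\delta s}b. \tag{A.17}$$

*Case I: $c\le c_0$.* Let $q\in(1,2]$ attain the maximum in (2.1), and put $h=\sigma$. Then

$$\log(b/\sigma)=\frac{q-1}q\Big(\frac s{c_0}-\log n\Big)+O(\log\log n).$$

Thus $b\le n^{-\delta}\sigma$ if $c<c_0$, and $b=n^{o(1)}\sigma$ if $c=c_0$. In both situations,

$$\text{for each }\delta'>0\text{ there is }\delta>0\text{ with }\ e^{-\delta's}b\le n^{-\delta}\sigma. \tag{A.18}$$

Now (A.16) follows from (A.17), (A.13) and Lemma A.1(ii).

*Case II: $c>c_0$.* Let $q\in(0,2]$ minimize $b$. The function $F(x)=\log(n\log n)+s\psi(x)-x\log b$ is nonnegative on $[0,2]$ and vanishes at $q$. Since $\log b\le Cs$, we have $F(x)\ge\log n-Cxs$. In particular,

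$$qs\ge\delta\log n. \tag{A.19}$$

We obtain $\sqrt nE(W\wedge b)\le n^{-\delta}b$ from (A.17) if $c<\infty$, and from Lemma A.1(iv) if $c=\infty$. We also have $n^2E(K\wedge b)^2\le n^{-\delta}b^2$, for the following reasons.

- If $q\ge1$, then (2.1) and Lemma 2.3 give $b/\sigma\ge\delta\exp\{(\psi(1)-\chi)(s-c_0\log n)\}$.
- If $q<1$, bound the left side by $b^2n^2E(K/b)^{2q}$ and use Lemma A.1(iii), (A.15) and (A.19).

Put $h=n^{-\epsilon}b$ with a sufficiently small fixed $\epsilon>0$. Then (A.16) holds, its last part by Cauchy–Schwarz, and even

$$n^2E(K\wedge b)^2\le n^{-\delta}h^2. \tag{A.20}$$

Moreover, $F(x)+x\epsilon\log n\ge\delta\log^2n/s\ge\delta\log^{3/4}n$ on $[0,2]$. Since $\sqrt s\log s=o(\log^{3/4}n)$, Lemma A.1(v) yields

$$nE\min(W/h,1)^2\ge\exp(\delta\log^{3/4}n). \tag{A.21}$$

*Step 2: finite dependence.* Let $m=2\lceil\log^2n\rceil$ and cut all families after $m/2$ steps. Quantities at time $t$ then depend only on the families with index in $(t-m,t]$. Cutting changes each probability and moment used below by $O(e^{-\delta\log^2n})$. This is negligible, because all our scales are at least $e^{-C\log^{5/4}n}$. We may thus use $m$-dependence together with the martingale property and the bounds of Section A.4.

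Replace the families by their starred versions one at a time and apply (A.3). This shows that $EF^*\le2EF$ for any nonnegative decreasing $F$ that involves $O(m)$ families. Hence (A.15) and (A.16) also hold, up to constants, for the starred process and for mixed expressions.

Call a pair $(t,t')$ *near* if $|t-t'|<m$, and *far* otherwise. Let $d_t,d_t'$ be centered vectors that depend on the families in $(t-m,t]$. For any set $I$ of far pairs,

$$E\Big(\sum_I\langle d_t,d'_{t'}\rangle\Big)^2\le Cm^2\sum_IE\langle d_t,d'_{t'}\rangle^2. \tag{A.22}$$

Indeed, the product of two terms has mean zero unless each index of either pair is near an index of the other pair.

Put $\Phi_t^\circ=\Phi_t1\{W_t\le b\}$, $\xi_t=e_t\otimes\Phi_t^\circ$ and $S=\sum_t\xi_t$. Let $\Gamma=E\Phi_t^\circ\otimes\Phi_t^\circ$, and let $\Sigma$ be the covariance operator of $\xi_t$. The last part of (A.16) bounds $n^4\operatorname{tr}\Gamma^4$, so $n\|\Gamma\|_{\rm op}=o(h)$.

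*Step 3: the estimation effect.* We show, for both processes, that

$$\|\hat S\|^2=\|S\|^2+o_P(h). \tag{A.23}$$

By Proposition 2.1 and (A.4), the differences $r_z$ between the fitted and the true conditional pgf satisfy $\sup_z\|r_z\|=O_P(n^{-1/2})$. Put

$$v_z=E[1\{Z_t=z\}\Phi_t^\circ],\qquad V_z=\sum_t\big(1\{Z_t=z\}\Phi_t^\circ-v_z\big).$$

Whp $\hat S=S-R_1-R_2$, where $R_1=(n-s)\sum_zr_z\otimes v_z$ and $R_2=\sum_zr_z\otimes V_z$. We have

$$\|v_z\|^2\le\pi(z)\|\Gamma\|_{\rm op},\qquad E\Big\|\sum_te_t\langle\Phi_t^\circ,v_z\rangle\Big\|^2\le n\pi(z)\|\Gamma\|_{\rm op}^2 .$$

By (A.5), both $\|R_1\|^2$ and $\langle S,R_1\rangle$ are therefore $O_P(n\|\Gamma\|_{\rm op})=o_P(h)$. By $m$-dependence and Harris' inequality,

$$E\sum_z(1+|z|)^{p+1}\|V_z\|^2\le Cnm\,E[(1+|Z_t|)^{p+1}(W\wedge b)]\le Cnm\,E(W\wedge b).$$

Cauchy–Schwarz gives $\|R_2\|^2=O_P(mE(W\wedge b))$. Also $E\|S\|^2\le nE(W\wedge b)$. So $\|R_2\|^2$ and $\langle S,R_2\rangle$ are $O_P(\sqrt{nm}\,E(W\wedge b))=o_P(h)$. This proves (A.23).

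*Step 4: coupling.* Write $\|S^*\|^2-\|S\|^2=\sum_{t,t'}\langle\xi_t^*-\xi_t,\ \xi_{t'}^*+\xi_{t'}\rangle$. Let $\mathcal A_t$ be the event that $Y_i\ne Y_i^*$ for some $i\in(t-m,t]$. Off $\mathcal A_t$, (A.4) shows that $\xi_t^*-\xi_t$ is a vector of norm $O(n^{-1/2})$ tensored with $\Phi_t^\circ$.

Each term of the double sum is thus at most $C(n^{-1/2}+1_{\mathcal A_t})$ times a sum of four terms of the form $K\wedge b$, or alternatively of the form $W\wedge b$. All these terms are decreasing. By (A.3), the near pairs contribute at most $Cm^2\sqrt nE(W\wedge b)$ in $L^1$. By (A.3) and (A.22), the far pairs have second moment at most $Cm^3n^{3/2}E(K\wedge b)^2$. With (A.16) and (A.23),

$$\|\hat S^*\|^2-\|\hat S\|^2=o_P(h).$$

The first two claims of the proposition follow once we show that

$$\mathrm{conc}(\|S\|^2,\epsilon_nh)\to0\quad\text{for every sequence }\epsilon_n\to0. \tag{A.24}$$

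*Step 5: Case I.* By Lemma A.1(iii), (A.15) and (A.18),

$$n^2\|\Sigma_s-\Sigma\|_{\rm HS}^2\le n^2b^{2-2q}E[R(WW')^q]\le Ce^{-\delta s}b^2=o(\sigma^2).$$

So $\|\Sigma\|_{\rm HS}\sim\tau_s$. Lemma A.1(ii) gives $\operatorname{tr}\Sigma^4\le Ce^{-\delta s}\tau_s^4$.

Split the time axis into $N=2m^9$ blocks of equal length $\ell\sim n/N$, separated by gaps of length $m$. Only $O(Nm)$ times are left out. Deleting them changes $\|S\|^2$ by $o_P(\sigma)$, by the same split into near and far pairs as in Step 4. The block sums $\eta_1,\dots,\eta_N$ are i.i.d. with covariance $\ell\Sigma$.

We use Theorem 1 of Hall (1984). Let $H$ be a symmetric degenerate kernel, possibly depending on $N$, and put $\tilde H(x,y)=EH(\eta,x)H(\eta,y)$. If

$$(E\tilde H^2+N^{-1}EH^4)/(EH^2)^2\to0,$$

then $\sum_{i<j}H(\eta_i,\eta_j)$ is asymptotically normal with mean zero and variance $N^2EH^2/2$.

For $H=\langle\cdot,\cdot\rangle$, we have $EH^2=\ell^2\|\Sigma\|_{\rm HS}^2$ and $E\tilde H^2=\ell^4\operatorname{tr}\Sigma^4$. Split each block sum into $m$ sums of independent terms and apply Rosenthal's inequality twice. This gives

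$$EH^4\le Cm^8\big\{\ell^4\tau_s^4+\ell^3E\langle\Sigma\xi,\xi\rangle^2+\ell^2E\langle\xi,\xi'\rangle^4\big\}.$$

By (A.18) and Lemma A.1(iii),

$$E\langle\Sigma\xi,\xi\rangle^2\le b\|\Sigma\|_{\rm op}\|\Sigma\|_{\rm HS}^2\le n^{1-\delta}\tau_s^4,\qquad E\langle\xi,\xi'\rangle^4\le b^4E(K/b)^{2q}\le n^{2-\delta}\tau_s^4 .$$

Hence $EH^4\le Cm^8(EH^2)^2$, and Hall's condition holds. So $\sum_{i\ne j}\langle\eta_i,\eta_j\rangle/(\sqrt2\sigma)\xrightarrow{d}N(0,1)$.

Suppose $c<c_0$, and consider $\sum_i\|\eta_i\|^2$. Its near pairs have variance at most $Cm^3nE(W\wedge b)^2\le Cm^3b^2$. Its far pairs have variance at most $Cm^2\sigma^2/N$, by (A.22). Its mean is $n\mu_s+o(\sigma)$, because $nE[W;W>b]\le b$ and (A.16) holds. These two bounds also give $s\mu_s/n=o(\tau_s)$. This proves the normal limit for $T$, and (A.24).

Suppose $c=c_0$. Let $A$ and $B$ be the sums of the first and the last $N/2$ block sums, and let primes denote independent copies. Lemma 4.7 of Costello et al. (2006) states that the fourth power of the probability of an event in $(A,B)$ is at most the probability that it holds for all of $(A,B)$, $(A',B)$, $(A,B')$ and $(A',B')$. Taking the second difference of $\|A+B\|^2$ gives

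$$\mathrm{conc}(\|A+B\|^2,x)^4\le P\big(|\langle A-A',B-B'\rangle|\le x\big).$$

Write $A-A'=\sum_ix_i$ and $B-B'=\sum_iy_i$, where the $x_i,y_i$ are i.i.d. symmetrized block sums. The term $\sum_i\langle x_i,y_i\rangle$ has variance $O(\sigma^2/N)$. The rest of the inner product is a U-statistic with kernel $\langle x_i,y_j\rangle+\langle x_j,y_i\rangle$. The bounds above verify Hall's condition for this kernel. So the inner product is asymptotically normal with standard deviation of order $\sigma$, and (A.24) follows.

*Step 6: Case II.* The far pairs in $\|S\|^2$ contribute $o_P(h)$, by (A.20) and (A.22). The near pairs with $t\ne t'$ form a martingale. By Lemma A.1(iii), (A.15) and (A.19), its variance is at most

$$Cnm^2b^2\max_{t\ne t'}E(\langle\Phi_t,\Phi_{t'}\rangle/b)^q\le Cm^2e^{-\delta qs}b^2=o(h^2),$$

provided $\epsilon$ is small. Thus $\|S\|^2=U+o_P(h)$, where $U=\sum_t\|e_t\|^2W_t$.

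Let $t_k=3km$, and condition on all families with index outside the intervals $(t_k-m,t_k]$. Up to a constant, $U$ is then the sum of about $n/(3m)$ independent variables

$$\zeta_k=\sum_{|t-t_k|<m}\|e_t\|^2W_t,$$

together with independent boundary terms. For independent summands with independent copies $\zeta_k'$, the inequality of Esseen (1968) reads

$$\mathrm{conc}\Big(\sum_k\zeta_k,h\Big)\le C\Big(\sum_kE\min(|\zeta_k-\zeta_k'|/h,1)^2\Big)^{-1/2}.$$

Put $w_0=8mE(W\wedge b)$, so that $P(\zeta_k>w_0)\le1/4$. The events that $\zeta_k\le w_0$ has conditional probability at least $1/2$ are independent over $k$, and each has probability at least $1/2$. Whp they occur for at least a third of the indices.

By (A.14), $\zeta_k\ge\delta W_{t_k}1\{Z_{t_k}=0\}$, and this lower bound is independent of the conditioning. For each of the indices just found, Harris' inequality shows that the term in Esseen's bound is at least

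$$\delta E\min(W/h,1)^2-w_0^2/h^2 .$$

By (A.16), $nw_0^2/h^2\to0$. By (A.21), the sum of these terms diverges. Hence $\mathrm{conc}(U,h)\to0$, which proves (A.24).

For the last claim, if $\sigma\le h$, we have just shown that $\mathrm{conc}(T,\tau_s)\to0$. If $\sigma>h$, then $q<1$ by Step 1. So $nE(W\wedge b)\le b$ and $\|\hat S\|^2=O_P(b)$. On the other hand, Lemma 2.3 gives $n\mu_s\ge e^{\delta s}\sigma>e^{\delta s}n^{-\epsilon}b$, which is of larger order than $b$ for small $\epsilon$. Thus $T/\mu_s\to0$ in probability. $\square$

### A.6 Orders beyond $\log^{5/4}n$

**Proposition A.3.** *Let $\log^{5/4}n\le s\le\lambda n$ with $\lambda<1$. Put $M=\max_{s<t\le n}W_t$ and $h=\{s/\log(en/s)\}^{1/2}$. Along every admissible sequence,*

$$\log\|\hat S\|^2=\log M+O_P(\log^3s), \tag{A.25}$$

$$\mathrm{conc}(\log M,x)\le C(1+x)/h+o(1)\quad\text{uniformly in }x\ge0. \tag{A.26}$$

*If $s=o(n)$ and the starred sequence is local, then $\log M^*-\log M=o_P(h)$.*

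Since $h\ge\delta s^{1/10}$, the proposition implies $\mathrm{conc}(\log T,1)\to0$. For $s=o(n)$, it also implies $d_K(T,T^*)\to0$.

*Proof. Step 1: reduction to the maximum.* By Lemma A.1(iii) with $q=0$, whp $\langle\Phi_t,\Phi_{t'}\rangle\le n^{-2}\sqrt{W_tW_{t'}}$ for all $t\ne t'$. On this event,

$$\|\hat S\|^2=(1+O(1/n))\sum_t\|\hat e_t\|^2W_t .$$

Let $w\ge0$ be minimal with $nP(W>w)\le s^2$, and let $\mathcal T=\{t:W_t\ge w\}$. Lemma A.1(iv) gives $E|\mathcal T|\le Cs^2$ and $E\sum_t(W_t\wedge w)\le Cs^2w$.

Whp $\mathcal T$ is non-empty. This is trivial if $w=0$. Otherwise $P(W\ge w)\ge s^2/n$, and cutting the families after $s$ steps leaves at least $\delta n/s$ independent windows. Therefore

$$\sum_tW_t\le|\mathcal T|M+\sum_t(W_t\wedge w)=O_P(s^2)M .$$

For the lower bound, put $L=\lceil\log^2s\rceil$. Call $t$ *bad* if one of the intervals $[t-L,t)$ and $(t,t+L]$ contains no $u$ with $Z_u=0$, or if $X_u>s^4$ for some $u$ within distance $L$ of $t$ or $t-s$. This event is increasing. By (A.1) and Markov's inequality, its probability is $O(s^{-3})$.

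By Harris' inequality, the expected number of bad times in $\mathcal T$ is $O(1/s)$. So whp the maximizing time is not bad. There is then a time $u\in(s,n]$ with $Z_u=0$ and $W_u\ge\kappa(s^4)^LM$. By (A.14) and the consistency of $\hat G$, whp $\|\hat e_u\|\ge\delta$. This proves (A.25).

*Step 2: anti-concentration.* Condition on $\mathcal C$ from the proof of Lemma A.1. The event $\mathcal A=\{M\ge x\}$ is decreasing in the $B_i$. Call $i$ *pivotal* if flipping $B_i$ changes $1_{\mathcal A}$. The Margulis–Russo identity reads

$$\varpi(1-\varpi)P(i\text{ pivotal}\mid\mathcal C)=E[1_{\mathcal A}(\varpi-B_i)\mid\mathcal C].$$

Partition $\{1,\dots,n\}$ into $\lceil n/s\rceil$ intervals $I$ of length at most $s$. Let $M^I$ be the maximum over the windows that do not meet $I$, with $\max\emptyset=0$. For $i\in I$, $M^I$ does not depend on $B_i$. So we may replace $1_{\mathcal A}$ above by $1\{M^I<x\le M\}$.

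At most two intervals satisfy $M^I<M$. Summing over $i$ and using Hoeffding's inequality, the expected number of pivotal times is at most

$$C\,E\max_I\Big|\sum_{i\in I\text{ free}}(B_i-\varpi)\Big|\le C\sqrt{s\log(en/s)} .$$

Let $\mathcal E$ be the event that every window contains at least $\delta s$ free times with $B_i=1$. By (A.1), it holds whp. On $\mathcal E\cap\{e^{-\beta}x\le M<x\}$, all such times in the maximizing window are pivotal. This intersection therefore has probability at most $C/h$. Covering an interval by pieces of length $\beta$ proves (A.26).

*Step 3: coupling.* Suppose $s\le n^{1/10}$. Whp, $W_t=W_t^*$ unless $Y_i\ne Y_i^*$ for some $i\in[t-2s,t]$. By (A.3), the expected number of such $t$ in $\mathcal T$ is $O(s^3n^{-1/2})\to0$. The same holds for the starred set $\mathcal T^*$. Hence $M=M^*$ whp.

Suppose $s>n^{1/10}$. Whp, all families that reach the sample live at most $\log^2n$ steps and have entries at most $n^2$. Since $|\log\kappa(x)-\log\kappa(y)|\le\log(1+2|x-y|)$, whp

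$$|\log W_t-\log W_t^*|\le\sum_{i=t-2s}^t\Delta_i\ \text{ for all }t,\qquad\Delta_i=\min\Big\{2\sum_j|Y_i(j)-Y_i^*(j)|,\ C\log^3n\Big\}.$$

The $\Delta_i$ are i.i.d., with mean $O(n^{-1/2})$ by (A.2). By Chernoff's bound, whp all these sums are at most $Cs/\sqrt n+\log^5n$. This is $o(h)$, because $(s/n)\log(en/s)\to0$. $\square$

### A.7 Proof of Theorem 2.4

Part (ii) follows from Proposition A.2 by passing to subsequences.

By Proposition 2.2, $Q_s$ has a continuous distribution function. So we can choose an increasing sequence $n(s)$ with $s/\log n(s)\to0$ and $d_K(T_{n(s)}^{(s)},Q_s)\le1/s$. Part (ii) then gives

$$(Q_s-\mu_s)/(\sqrt2\tau_s)\xrightarrow{d}N(0,1)\quad\text{as }s\to\infty. \tag{A.27}$$

By Lemma 2.3, this implies $Q_s/\mu_s\to1$ in probability.

For (i), take any sequence of orders $s\le c\log n$. Along a subsequence, $s$ is constant or tends to infinity. Proposition 2.2 covers the first case. Part (ii) and (A.27) cover the second.

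For (iii), Propositions A.2 and A.3 show that, along subsequences, one of the following holds: $\mathrm{conc}(T,\tau_s)\to0$, or $T/\mu_s\to0$, or $\mathrm{conc}(\log T,1)\to0$. In each case, (A.27) provides intervals whose probability tends to one under $Q_s$ and to zero under $T$. This forces $d_K(T,Q_s)\ge1/2-o(1)$. $\square$

### A.8 Proof of Theorem 2.5

Fix a path on which the sample mean and all word frequencies converge to their expectations. Every subsequence has a further one along which $\hat\alpha\to\alpha$ and $\hat G\to G$ pointwise, where $G$ is a sub-probability measure. Put $\theta=(\alpha,G)$.

There exist $r\ge p$ and $(u_0,\dots,u_r)\in(0,1)^{r+1}$ with

$$E\Big[\{u_0^{X_0}-g_{\theta,Z_0}(u_0)\}\prod_{j=1}^ru_j^{X_{-j}}\Big]\ne0 .$$

Otherwise, uniqueness of power series and martingale convergence would give $E(u^{X_0}\mid X_{-1},X_{-2},\dots)=g_{\theta,Z_0}(u)$ for $0<u<1$. Letting $u\uparrow1$ would show that $G$ is a distribution, contradicting the definition of $H_1$.

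The empirical version of this expectation, with $\hat\theta$ in place of $\theta$, converges locally uniformly on $(0,1)^{r+1}$. So its modulus is eventually at least $2\eta>0$ on a fixed box.

Now let $u_j\in[1-\epsilon/s,1]$ for $r<j\le s$. Since

$$0\le1-\prod_{j>r}u_j^{X_{t-j}}\le\sum_{j>r}(1-u_j)X_{t-j},$$

including these factors changes the average by at most $\epsilon(EX_0+1)$. For small $\epsilon$, this is at most $\eta$. Each interval $[1-\epsilon/s,1]$ has weight at least $\epsilon/s$. Hence $T_n^{(s)}\ge\delta n(\epsilon/s)^s=n^{1-o(1)}$. $\square$

### A.9 Proofs of Theorem 3.1 and Corollary 3.2

*Part (i).* Take a local sequence and any orders $s=o(n)$. Along a subsequence, one of Propositions 2.2, A.2 and A.3 applies. In each case, $d_K(T,T^*)\to0$ and $\sup_xP(T=x)\to0$. The sequences were arbitrary, so the convergence is uniform over $p\le s\le s_n$ and over

$$\Theta_n(A)=\Big\{\theta:\ \|\theta-\theta_0\|\le A/\sqrt n,\ \sum_kk^{p+4}G(k)\le A\Big\},$$

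for each fixed $A$. By Proposition 2.1, $\liminf_nP(\hat\theta\in\Theta_n(A))\to1$ as $A\to\infty$. This proves the first claim.

For each $\epsilon>0$, the bootstrap quantile therefore lies whp between the quantiles of $T$ of orders $1-\gamma-\epsilon$ and $1-\gamma+\epsilon$. The atoms of $T$ vanish asymptotically, so the second claim follows.

*Part (ii).* Put $\mu(\theta)=E_\theta\log\kappa(X_0)$. Along an admissible sequence, the projection of $\log\kappa(X_t)$ on the family $Y_{t-j}$, given the earlier families, has $L^2$ norm at most $2\|\log(1+2Y_0(j))\|_2\le Ce^{-\delta j}$. Doob's inequality, applied for each $j$, gives

$$E\max_{r\le n}\Big|\sum_{t\le r}\{\log\kappa(X_t)-\mu(\theta_n)\}\Big|\le C\sqrt n .$$

By (A.25), there is a constant $A_1$, independent of the admissible sequence, such that

$$\limsup_nP_{\theta_n}\big(|\log T_n^{(s)}-s\mu(\theta_n)|>A_1\sqrt n\big)\le1/4. \tag{A.28}$$

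Let $\vartheta_n$ arise from $\theta_0$ by moving innovation mass $A/\sqrt n$ from $0$ to $k_0$. A monotone coupling gives $\mu(\vartheta_n)\le\mu(\theta_0)-\beta\pi(0)A/\sqrt n$. By (A.2), $\mu$ is Lipschitz near $\theta_0$.

By Proposition 2.1, there is a constant $A_2$, independent of $A$, such that the event

$$\mathcal E_n=\Big\{\|\hat\theta-\vartheta_n\|\le A_2/\sqrt n,\ \sum_kk^{p+4}\hat G(k)\le A_2\Big\}$$

eventually has probability at least $1/2$ under $\vartheta_n$. For large $A$, we have $s\mu(\hat\theta)\le s\mu(\theta_0)-3A_1\sqrt n$ on $\mathcal E_n$. Then (A.28) gives $\mathcal D_{n,s}\ge1/2-o(1)$ on $\mathcal E_n$.

Under both parameters, the sample is whp determined by the families with $|i|\le n$. Their likelihood ratio has second moment $(1+O(1/n))^{2n+1}=O(1)$ under $\theta_0$. So the laws of the sample under $\vartheta_n$ are contiguous to those under $\theta_0$, and $\liminf_nP_{\theta_0}(\mathcal E_n)>0$. This proves (ii).

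*Corollary 3.2.* Under the null, Theorem 2.4(ii) and $\tau_s\le\mu_s\le1$ give $T_n^{(s)}=O_P(1)$. The cap therefore changes the rejection probability by $o(1)$, and Theorem 3.1(i) gives the level. Under $H_1$, Theorem 2.5 gives $T_n^{(s)}>\log n$ eventually, almost surely. $\square$
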